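\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\GN}{\mathcal{G}_{\leq N}}
\newcommand{\tG}{\tilde G}
\newcommand{\tV}{\tilde V}
\newcommand{\tA}{\tilde A}
\newcommand{\ds}{\rho_{\mathrm{DS}}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\TMD}{\mathrm{TMD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proofin}[1]{\textup{(Proof in Appendix~\ref{#1})}}

\title{A Linear-Algebraic Proof that FSW-GNN is Bi-Lipschitz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sverdlov, Davidson, Dym and Amir showed that the message passing network FSW-GNN is bi-Lipschitz, for almost all parameters, with respect to the Doubly Stochastic metric and the Tree Mover's Distance. Their proof obtains separation from the finite witness theorem, a result about $\sigma$-subanalytic sets, and then compares the network with each metric on a common polyhedral subdivision of the feature space. We give a short, self-contained proof that needs neither step, with the same depth $N$ and width $2Nd+2$. The key observation is that the network still separates graphs when its sorting operations are replaced by arbitrary fixed permutations. The resulting networks are affine in the node features, so separation follows by counting dimensions of affine subspaces, and the lower Lipschitz bound follows by applying a pseudoinverse.
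\end{abstract}

\section{Introduction}

Message Passing Neural Networks (MPNNs) can tell two graphs apart only if the Weisfeiler--Leman (WL) test does, and suitably designed MPNNs attain this limit \cite{xu,morris}. A stronger requirement is that the distance between two outputs be comparable to a distance between the input graphs. Standard MPNNs do not meet this requirement \cite{davidson}.

Sverdlov, Davidson, Dym and Amir \cite{fswgnn} constructed an MPNN that does. Their network, FSW-GNN, aggregates messages with the Fourier Sliced-Wasserstein (FSW) embedding \cite{fsw}. Their main theorem concerns graphs with at most $N$ vertices and features in a compact subset of $\R^d$. It says that a generic FSW-GNN of depth $N$ and width at least $2Nd+2$ is bi-Lipschitz for the Doubly Stochastic (DS) metric, and also for the Tree Mover's Distance (TMD) when the zero feature is excluded.

This paper gives a simpler proof of that theorem. Sorting is the only nonlinear operation in the network. If we \emph{freeze} each sort, replacing it by a fixed permutation, we obtain one of finitely many affine networks. We prove that each frozen network separates WL-separable graphs on the \emph{entire} feature space, including the inputs for which its permutations do not sort. This statement is stronger than separation by FSW-GNN. It is nevertheless easier to prove, because it concerns only systems of linear equations. It also yields the lower Lipschitz bound at once, with no need to know which frozen network is active where.

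\subsection{Related Works}

\paragraph{The existing proof}
In \cite{fswgnn}, separation is deduced from the finite witness theorem \cite{witness} and the injectivity theorem for the FSW embedding \cite{fsw}, by tracking the semialgebraic dimension of the hidden features. The zero sets of the metrics are identified using results from \cite{book,tmd}. Finally, a lemma on piecewise linear functions with equal zero sets turns separation into bi-Lipschitzness. The theorem is also presented in \cite{thesis}, and we know of no different proof. Other proofs that injectivity implies stability \cite{btw,tsoukanis} concern invariants of finite groups, and take injectivity as a hypothesis. We use none of these results. Besides linear algebra, we need Fubini's theorem, the discreteness of the zeros of an analytic function of one variable, and the fact that a linear function on a polytope is minimized at a vertex.

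\paragraph{Sorting and generic measurements}
Reducing a sorting map to finitely many linear maps is an established device. It is used in \cite{bhs,bt,quant}, in particular to show that a generic linear compression of an injective sorting embedding remains injective and stable. A related permutation-by-permutation analysis occurs in unlabeled sensing \cite{unlabeled}. Our Lemma~\ref{lem:random} is an affine instance of the finite witness principle \cite{dymgortler,witness}, proved by the folklore argument that each generic equation removes a dimension. Our Lemma~\ref{lem:compare} uses the elementary case of Hoffman's error bound \cite{hoffman} in which there are no inequalities. Our contribution is to show that, after freezing the whole network, these easy cases suffice.

\paragraph{Fractional isomorphism}
The link between the WL test and doubly stochastic matrices is due to Tinhofer \cite{tinhofer} and to Ramana, Scheinerman and Ullman \cite{rsu}. It underlies the DS metric of \cite{grohe}, which was extended to featured graphs in \cite{fswgnn}. We include a short proof of this link (Lemma~\ref{lem:ds}). The block matrix and the fact about doubly stochastic matrices that it uses are classical \cite{rsu,book}.

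\section{Problem Setting}

We recall the objects of \cite{fswgnn}, in a form suited to the proof.

\paragraph{Graphs and the WL test}
Let $\GN(\Omega)$ be the set of undirected graphs $G$ with between $1$ and $N$ vertices, in which each vertex $v$ carries a feature $x_v\in\Omega\subseteq\R^d$. We write $V$ for the vertex set, $n=|V|$, $A$ for the adjacency matrix, and $\N_v$ for the neighborhood of $v$. A second graph $\tG$ has data $\tV,\tilde n,\tA$, with $\tV$ disjoint from $V$. With braces denoting multisets, the WL colors are
\[
c_v^0=x_v,\qquad
c_v^{t}=\bigl(c_v^{t-1},\{c_u^{t-1}:u\in\N_v\}\bigr),\qquad
c_G^t=\{c_v^t:v\in V\}.
\]
The graphs are \emph{WL-equivalent} if $c_G^t=c_{\tG}^t$ for all $t$.

\paragraph{The DS metric}
Let $\Pi$ be the set of nonnegative $V\times\tV$ matrices with row sums $1/n$ and column sums $1/\tilde n$.\footnote{This is the normalization in the proofs of \cite{fswgnn}. Rescaling $\Pi$ by a factor depending on $n,\tilde n\leq N$ changes $\ds$ by a bounded factor.} With $\|\cdot\|_1$ denoting the entrywise norm,
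\begin{equation}\label{eq:ds}
\ds(G,\tG)=|n-\tilde n|+\min_{S\in\Pi}\Bigl(\|AS-S\tA\|_1+\sum_{u\in V,\,v\in\tV}S_{uv}\|x_u-x_v\|_1\Bigr).
\end{equation}

\paragraph{Tree Mover's Distance}
Introduce a blank vertex $*$ with $x_*=0$ and $\N_*=\emptyset$. The Tree Distances and the TMD \cite{tmd} are given by
\begin{equation}\label{eq:tmd}
\begin{gathered}
\TD^0(u,v)=\|x_u-x_v\|_1,\qquad
\TD^{t}(u,v)=\|x_u-x_v\|_1+W^{t-1}(\N_u,\N_v),\\
\TMD(G,\tG)=W^K(V,\tV).
\end{gathered}
\end{equation}
Here $W^t(U,U')$ is the least total $\TD^t$-cost of a perfect matching between $U$ and $U'$, after both have been padded with blanks to size $N$. The depth $K$ is any fixed integer such that $c_G^K=c_{\tG}^K$ characterizes WL-equivalence on $\GN(\R^d)$. By Lemma~\ref{lem:ds}, every $K\geq N$ qualifies.

\paragraph{FSW-GNN}
An FSW embedding $E$ has parameters $(\theta_k,\xi_k)\in\mathbb{S}^{p-1}\times\R$, $1\leq k<m$. It maps a multiset $Y=\{y_1,\dots,y_s\}$ in $\R^p$ to the vector in $\R^m$ with last coordinate $s$ and other coordinates
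\begin{equation}\label{eq:fsw}
E(Y)_k=\sum_{j=1}^s\omega_{s,j}(\xi_k)\,\ip{\theta_k}{y_{\sigma_k(j)}},
\qquad
\omega_{s,j}(\xi)=2(1+\xi)\int_{(j-1)/s}^{j/s}\cos(2\pi\xi\tau)\,d\tau,
\end{equation}
where the permutation $\sigma_k$ sorts the numbers $\ip{\theta_k}{y_j}$ increasingly. This is the cosine transform of the quantile function, written out step by step. The empty multiset is mapped to $0$. The network starts from $h_v^{(0)}=x_v$ and computes, for $1\leq t\leq N$,
\[
h_v^{(t)}=\Phi^{(t)}\bigl(h_v^{(t-1)},\,E^{(t)}\{h_u^{(t-1)}:u\in\N_v\}\bigr),
\qquad
h_G=\Psi\bigl(E^{\mathrm{Glob}}\{h_v^{(N)}:v\in V\}\bigr).
\]
As in \cite[Theorems 3.2 and 3.3]{fswgnn}, we assume throughout that $E^{(t)},E^{\mathrm{Glob}}$ are FSW embeddings, that $\Phi^{(t)},\Psi$ are linear, and that all of them have output dimension
\[
m\geq 2Nd+2.
\]
We call these maps the \emph{blocks} of the network. ``Almost every choice of parameters'' refers to Lebesgue measure on the matrix entries and frequencies, and to uniform measure on the spheres.

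\paragraph{Bi-Lipschitzness}
For nonnegative functions, we write $f\asymp g$ on a set if $cg\leq f\leq Cg$ there for some constants $c,C>0$. The network is \emph{bi-Lipschitz with respect to $\rho$ on $\GN(\Omega)$} if $\|h_G-h_{\tG}\|_2\asymp\rho(G,\tG)$ on $\GN(\Omega)^2$.

\section{Main Contributions}

Up to relabeling, there are finitely many pairs of featureless graphs with at most $N$ vertices. We fix one such pair and collect the features of both graphs in a single variable
\[
z=(x_v)_{v\in V\cup\tV}\in\R^D,\qquad D\leq 2Nd.
\]
Let $Z\subseteq\R^D$ be the (possibly empty) set of those $z$ for which $c_G^N=c_{\tG}^N$. We will show that the metrics and the network all measure the failure of $z\in Z$ in the following way.

\begin{definition*}[Residual]
A function $f:\R^D\to[0,\infty)$ is a \emph{residual for $Z$} if
\begin{enumerate}
\item[(R1)] $f$ is Lipschitz and vanishes on $Z$;
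\item[(R2)] there are finitely many affine maps on $\R^D$, called \emph{branches}, none of which has a zero outside $Z$, such that every $z$ satisfies $f(z)=\|L(z)\|_1$ for some branch $L$.
\end{enumerate}
\end{definition*}

For example, a finite minimum
\begin{equation}\label{eq:min}
f(z)=\min_i\|L_i(z)\|_1,\qquad L_i\text{ affine},
\end{equation}
is a residual for its own zero set.

\paragraph{The two metrics}
We first identify the zero set of the DS metric.

\begin{lemma}\label{lem:ds}\proofin{app:metrics}
The following are equivalent: \textup{(i)} $z\in Z$; \textup{(ii)} $\ds(G,\tG)=0$; \textup{(iii)} $G$ and $\tG$ are WL-equivalent.
\end{lemma}

On the full feature space, TMD can confuse a vertex whose feature is $0$ with a blank. We therefore define $\TD_+^t$ and $\TMD_+$ by applying \eqref{eq:tmd} to the features $(x_v,1)\in\R^{d+1}$, with the blank still having feature $0$. This alters a term $\|x_u-x_v\|_1$ only if exactly one of $u,v$ is blank, and then increases it by $1$. Since \eqref{eq:tmd} involves only sums and minima,
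\begin{equation}\label{eq:lift}
\TMD\leq\TMD_+\leq(1+1/\varepsilon)\,\TMD
\qquad\text{if }\|x_v\|_1\geq\varepsilon>0\text{ for all }v\in V\cup\tV,
\end{equation}
and likewise for $\TD^t$ and $\TD^t_+$.

\begin{lemma}\label{lem:metrics}\proofin{app:metrics}
Both $\ds$ and $\TMD_+$ are residuals for $Z$.
\end{lemma}

\paragraph{Frozen FSW-GNN}
In computing $h_G$ and $h_{\tG}$, each block is evaluated once per vertex or once per graph. A \emph{frozen network} is obtained by prescribing the permutation $\sigma_k$ in \eqref{eq:fsw} in advance, as an ordering of the aggregated vertices, separately for each $k$ and each evaluation of an FSW block. Three facts are immediate: there are finitely many frozen networks; all features of a frozen network are affine in $z$; and at each $z$, FSW-GNN agrees with some frozen network. The following theorem is the heart of the proof.

\begin{theorem}\label{thm:frozen}\proofin{app:frozen}
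For almost every choice of parameters, every frozen network satisfies, for all $z\in\R^D$, all vertices $u,v$ and all $0\leq t\leq N$,
\[
h_u^{(t)}=h_v^{(t)}\ \Longrightarrow\ c_u^t=c_v^t,
\qquad\text{and}\qquad
h_G=h_{\tG}\ \Longrightarrow\ z\in Z.
\]
\end{theorem}

A single lemma handles both the linear blocks and the FSW blocks. Call a random vector $w$ \emph{nondegenerate} if, for each fixed $b\neq0$, almost surely $\ip{w}{b}\neq0$.

\begin{lemma}\label{lem:random}\proofin{app:frozen}
Let $H\subseteq\R^D$ be an affine subspace of dimension less than $r$, let $a_1,\dots,a_r:H\to\R^q$ be affine, and let $w_1,\dots,w_r\in\R^q$ be independent and nondegenerate. Almost surely, every $z\in H$ with $\ip{w_k}{a_k(z)}=0$ for all $k$ satisfies $a_k(z)=0$ for some $k$.
\end{lemma}

For an FSW block, $a_k(z)$ will be the difference of two multisets, each listed in its $k$th prescribed order. A single vanishing $a_k(z)$ then exhibits a bijection between equal elements.

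\paragraph{From frozen networks to bi-Lipschitzness}
We can now state the main theorem, which is \cite[Theorem 3.3]{fswgnn}.

\begin{theorem}\label{thm:main}\proofin{app:bilip}
Consider FSW-GNN with $N$ iterations, linear $\Phi^{(t)},\Psi$, and width $m\geq2Nd+2$. For almost every choice of parameters and every compact $\Omega\subset\R^d$, the network is bi-Lipschitz on $\GN(\Omega)$ with respect to $\ds$, and also with respect to $\TMD$ if $0\notin\Omega$.
\end{theorem}

The idea is that Theorem~\ref{thm:frozen} makes $\|h_G-h_{\tG}\|_1$ a residual for $Z$, whose branches come from the frozen networks. It remains only to compare residuals.

\begin{lemma}\label{lem:compare}\proofin{app:bilip}
If $f$ and $g$ are residuals for the same set, then $f\asymp g$ on every bounded subset of $\R^D$.
\end{lemma}

The same argument gives the node-level statement \cite[Theorem 3.5]{fswgnn}.

\begin{corollary}\label{cor:node}\proofin{app:bilip}
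For almost every choice of parameters, every compact $\Omega$ with $0\notin\Omega$, and every $t\leq N$, we have $\|h_u^{(t)}-h_v^{(t)}\|_2\asymp\TD^t(u,v)$ over all vertices $u,v$ of graphs in $\GN(\Omega)$.
\end{corollary}

\section{Conclusion}

Freezing the sorting permutations reduces both the separation and the stability of FSW-GNN to statements about linear equations. This proves the main theorem of \cite{fswgnn} with its hypotheses unchanged.

The polyhedral argument of \cite{fswgnn} has one by-product, beyond the statement of that theorem, which ours does not give: a parameter choice in the exceptional null set is still bi-Lipschitz if it happens to separate all WL-separable graphs. Neither proof bounds the distortion in terms of $N$ and $d$. In our approach, such a bound would require estimates for the least nonzero singular values of the branches, and for the least norms of the branches that have no zero.

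\appendix

\section{Proofs}

\subsection{DS metric and TMD}\label{app:metrics}

\begin{proof}[Proof of Lemma~\ref{lem:ds}]
(i)$\Rightarrow$(ii). A color determines all earlier colors, so $c_G^t=c_{\tG}^t$ for $0\leq t\leq N$. Hence $n=\tilde n$, and each of these $N+1$ rounds partitions $V\cup\tV$ into at most $N$ color classes. The partitions are successively finer, so two consecutive ones coincide. In this repeated partition, a class $P$ has the same number $n_P$ of vertices in each graph, and its vertices have the same feature and the same number $e_{PQ}$ of neighbors in each class $Q$. Counting edges gives $n_Pe_{PQ}=n_Qe_{QP}$. Define $S\in\Pi$ by $S_{uv}=1/(n\,n_P)$ if $u,v$ lie in the same class $P$, and $S_{uv}=0$ otherwise. For $u\in P\cap V$ and $v\in Q\cap\tV$,
\[
(AS)_{uv}=\frac{e_{PQ}}{n\,n_Q}=\frac{e_{QP}}{n\,n_P}=(S\tA)_{uv}.
\]
Thus every term of \eqref{eq:ds} vanishes.

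(ii)$\Rightarrow$(iii). We have $n=\tilde n$. For an optimal $S$, the matrix $M=nS$ is doubly stochastic and satisfies $AM=M\tA$, hence also $M^\top A=\tA M^\top$. Call $f\in\R^V$ and $g\in\R^{\tV}$ \emph{matched} if $f_u=g_v$ whenever $M_{uv}>0$. Matched vectors satisfy $f=Mg$ and $g=M^\top f$. The converse holds too, because
\[
\sum_{u,v}M_{uv}(f_u-g_v)^2=\ip{f}{f-Mg}+\ip{g}{g-M^\top f}.
\]
Consequently, if $f,g$ are matched, so are $Af,\tA g$: indeed $Af=M\tA g$ and $\tA g=M^\top Af$.

We show by induction that $c_u^t=c_v^t$ whenever $M_{uv}>0$. For $t=0$, this follows from the vanishing of the feature term in \eqref{eq:ds}. If it holds for $t$, then the indicator vectors $f,g$ of any round-$t$ color are matched. So are the vectors $Af,\tA g$, which count neighbors of that color, and this gives the statement for $t+1$. Finally, $f=Mg$ implies $\sum_uf_u=\sum_vg_v$, so each color occurs equally often in the two graphs.

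(iii)$\Rightarrow$(i) is immediate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:metrics}]
We check that both functions have the form \eqref{eq:min} and have zero set $Z$.

Prescribing a weak sign for each entry of $AS-S\tA$ covers $\Pi$ by finitely many polytopes, which do not depend on $z$. On each of them the objective in \eqref{eq:ds} is linear in $S$. We may therefore minimize over their finitely many vertices $S$, which gives \eqref{eq:min} with
\[
L_S(z)=\bigl(n-\tilde n,\ AS-S\tA,\ (S_{uv}(x_u-x_v))_{u,v}\bigr).
\]
The zero set of $\ds$ is $Z$ by Lemma~\ref{lem:ds}.

Functions of the form \eqref{eq:min} are closed under minima and, by stacking the affine maps, under sums. So $\TD_+^t$ and $\TMD_+$ have this form. Matching a vertex to a blank costs at least $1$. Induction on $t$ therefore shows that non-blank vertices satisfy $\TD_+^t(u,v)=0$ exactly when $c_u^t=c_v^t$. Hence $\TMD_+$ vanishes exactly when $c_G^K=c_{\tG}^K$, that is, on $Z$.
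\end{proof}

\subsection{Frozen FSW-GNN: Separation}\label{app:frozen}

Both proofs in this subsection condition on some of the random variables. Fubini's theorem justifies this: each failure event is the projection along $z$ of the intersection of a closed set and an open set, so it is $\sigma$-compact and hence measurable.

\begin{proof}[Proof of Lemma~\ref{lem:random}]
We use induction on $r$, with the convention $\dim\emptyset=-1$. There is nothing to prove if $H$ is empty, which covers $r=0$, or if $a_1$ vanishes on all of $H$. Otherwise, fix $z_0\in H$ with $a_1(z_0)\neq0$. Almost surely, the affine subspace
\[
H'=\{z\in H:\ip{w_1}{a_1(z)}=0\}
\]
misses $z_0$, and so $\dim H'<r-1$. Condition on $w_1$ and apply the induction hypothesis to $a_2,\dots,a_r$ on $H'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
It suffices to treat one frozen network. Draw all parameters independently, with uniform directions and with standard Gaussian frequencies and matrix entries. This does not change the null sets. We claim that for any two evaluations of the same block, almost surely,
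\begin{equation}\label{eq:claim}
\text{for every }z\in\R^D,\text{ equal outputs imply equal inputs,}
\end{equation}
where the inputs of an FSW block are compared as multisets. To prove this, condition on the parameters of all earlier blocks, so that the inputs are fixed affine functions of $z$.

\emph{Linear blocks.} Let the inputs be $y(z)$ and $y'(z)$. Apply Lemma~\ref{lem:random} with $H=\R^D$, with $a_k=y-y'$ for all $k$, and with $w_1,\dots,w_m$ the rows of the block's matrix.

\emph{FSW blocks.} The last output coordinate records the cardinality, so we may assume that the inputs are $\{y_j(z)\}_{j=1}^s$ and $\{y'_j(z)\}_{j=1}^s$ with the same $s\geq1$. Let $\sigma_k,\sigma_k'$ be their prescribed orderings. By \eqref{eq:fsw}, the $k$th output coordinates differ by $\ip{w_k}{a_k(z)}$, where
\[
a_k(z)=\bigl(y_{\sigma_k(j)}(z)-y'_{\sigma'_k(j)}(z)\bigr)_{j=1}^s,
\qquad
w_k=\bigl(\omega_{s,j}(\xi_k)\,\theta_k\bigr)_{j=1}^s .
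\]
We check that $w_k$ is nondegenerate. The analytic functions $\omega_{s,1},\dots,\omega_{s,s}$ are linearly independent, because their partial sums $\frac{1+\xi}{\pi\xi}\sin(2\pi j\xi/s)$, $1\leq j\leq s$, are. So for $b=(b_1,\dots,b_s)\neq0$, the vector $\sum_j\omega_{s,j}(\xi)\,b_j$ vanishes only for a discrete set of $\xi$. Almost surely it is nonzero at $\xi_k$ and not orthogonal to $\theta_k$, which means that $\ip{w_k}{b}\neq0$. Since $m-1>2Nd\geq D$, Lemma~\ref{lem:random} applies with $H=\R^D$. Equal outputs thus force $a_k(z)=0$ for some $k$, and then the multisets are equal.

Almost surely, \eqref{eq:claim} holds for all of the finitely many pairs of evaluations. Then $h_u^{(t)}=h_v^{(t)}$ implies that $h_u^{(t-1)}=h_v^{(t-1)}$, and that the neighbors of $u$ and $v$ carry equal multisets of features $h^{(t-1)}$. By induction on $t$, it implies $c_u^t=c_v^t$. Likewise, $h_G=h_{\tG}$ implies that the two graphs carry equal multisets of features $h^{(N)}$, and hence that $c_G^N=c_{\tG}^N$.
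\end{proof}

\subsection{FSW-GNN: Bi-Lipschitzness}\label{app:bilip}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $B$ be bounded. By symmetry and (R2), it suffices to bound $g$ on $B$ by a multiple of $\|L\|_1$ for each branch $L(z)=Jz+b$ of $f$.

If $L$ has no zero, its image is an affine subspace that misses the origin. Then $\|L\|_1$ is bounded below by a positive constant, while $g$ is bounded on $B$.

If $L$ has a zero, then $L(z)$ lies in the range of $J$ for every $z$. So $z'=z-J^+L(z)$ is a zero of $L$, where $J^+$ is the pseudoinverse. By (R2) for $f$ and (R1) for $g$, we have $g(z')=0$. Therefore
\[
g(z)\leq\operatorname{Lip}(g)\,\|z-z'\|_2\leq\operatorname{Lip}(g)\,\|J^+\|_{\mathrm{op}}\,\|L(z)\|_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take parameters for which Theorem~\ref{thm:frozen} holds for all of the finitely many pairs of featureless graphs. Fix a pair and let $f(z)=\|h_G-h_{\tG}\|_1$. This function is Lipschitz, since the network is a composition of affine maps and sorts. It vanishes on $Z$, since by induction $h_v^{(t)}$ is a function of $c_v^t$. It satisfies (R2) by Theorem~\ref{thm:frozen}, the branches being the maps $h_G-h_{\tG}$ of the frozen networks. Hence $f$ is a residual for $Z$, and Lemmas~\ref{lem:metrics} and~\ref{lem:compare} give
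\[
\|h_G-h_{\tG}\|_2\ \asymp\ f\ \asymp\ \ds\ \asymp\ \TMD_+\qquad\text{on }\Omega^{V\cup\tV}.
\]
If $0\notin\Omega$, then $\varepsilon=\min_{x\in\Omega}\|x\|_1>0$, and $\TMD_+\asymp\TMD$ by \eqref{eq:lift}. Taking the worst constants over all pairs completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:node}]
Fix $u\in V$ and $v\in\tV$, using two copies of a graph if both vertices belong to it. The preceding proof and the proof of Lemma~\ref{lem:metrics} show that $\|h_u^{(t)}-h_v^{(t)}\|_1$ and $\TD_+^t(u,v)$ are residuals for the set of $z$ with $c_u^t=c_v^t$. Apply Lemma~\ref{lem:compare} and the analogue of \eqref{eq:lift} for $\TD^t$, and take the worst constants over the finitely many choices of featureless graphs and vertices.
\end{proof}

\end{document}
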